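# The One Standard Error Rule in Fixed Dimension: How Many Folds Does It Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The one standard error rule (1se rule) computes its standard error from the $K$ fold errors of cross-validation (CV). This paper asks whether the rule eventually stops selecting wrong models as data accumulate. We consider a linear model with a fixed number of centered predictors having all moments, and independent errors with finite variance. The candidates are least squares submodels, including the true model and a larger one, or the Lasso path under the irrepresentable condition. We show the following: 1. the rule is strongly consistent exactly when a series determined by $K$ and the error law converges. If the errors have a finite fourth moment and nonconstant absolute value, this holds if and only if $K\ge4$. Two folds never suffice, while three suffice for Student errors with $2<\nu<4$ degrees of freedom; 2. for fixed $K$, nonconstant $|\epsilon|$ and $\max(4,K+1)$ error moments, the probability of a wrong selection has exact order $n^{-(K-1)/2}$, and we find the constant for normal errors; 3. for normal errors and predictors, one formula gives the error exponent from two-fold to leave-one-out CV, and it stops improving beyond order $\sqrt n$ folds.

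**Keywords:** cross-validation; variable selection; strong consistency; Lasso; random walk

## 1. Background

The 1se rule [1,2] is a common remedy for the tendency of CV to select too many variables. Chen and Yang [3] proved that the sample variance of the fold errors is asymptotically relatively unbiased for fast converging procedures. They also found numerically that the rule often improves sparse variable selection, and that its standard error is especially unreliable with two folds.

Unbiasedness concerns the average size of the standard error. The rule over-selects when the standard error is accidentally close to zero, so its reliability depends on the lower tail. This paper studies that tail and its consequences.

### 1.1. The Rule

As in [3], let $n=Km$ and split the observations into folds $F_1,\dots,F_K$ of size $m$. For a candidate procedure $\delta$, let $\hat\beta_{-k}(\delta)$ be its fit without fold $k$, and put

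$$CV_k(\delta)=\sum_{i\in F_k}\big(y_i-x_i'\hat\beta_{-k}(\delta)\big)^2,\qquad CV(\delta)=\frac1K\sum_{k}CV_k(\delta),$$

$$SE(\delta)^2=\frac{1}{K(K-1)}\sum_k\big(CV_k(\delta)-CV(\delta)\big)^2 .$$

Let $\delta_{min}$ minimize $CV$. Call $\delta$ *admissible* if

$$CV(\delta)\le CV(\delta_{min})+SE(\delta_{min}).\tag{1}$$

The 1se rule refits the most parsimonious admissible candidate on all the data. We write $\hat S_n$ for the set of variables it selects.

### 1.2. Earlier Work

In fixed dimension, minimizing the CV error with the usual split ratios is inconsistent for selection, both for least squares [4,5] and for the Lasso [6]. Lei [7] restores consistency in probability with a different rule, based on tests of paired loss differences. The accuracy of CV standard errors is studied in [3,8,9].

Almost sure selection is classical for information criteria. Hannan and Quinn [10] found the critical penalty order $\log\log n$. Rao and Wu [11] proved strong consistency in regression for penalties $C_n$ with $\log\log n\ll C_n\ll n$. We know of no earlier almost sure result or exact error rate for the 1se rule.

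### 1.3. Goal of This Paper

For normal errors, the allowance in (1) is typically of order $\sqrt n$, well inside the range of [11]. One might therefore expect strong consistency for every $K$. This is false.

The standard error is essentially a multiple of the length of a vector of $K-1$ contrasts between fold sums of squared errors. If new observations are dealt to the folds in turn, this vector performs a random walk in dimension $K-1$. Whenever the walk returns near the origin, the allowance disappears. The theorems of Pólya [12] and Chung and Fuchs [13] then suggest a change between $K=3$ and $K=4$. We prove this for every data-independent way of drawing the folds, and we quantify the errors.

Section 2 gives the results and an example. Section 3 concludes, and Appendix A contains the proofs.

## 2. Theoretical Results on the One Standard Error Rule

### 2.1. Setting

The following assumptions hold throughout. We observe $y_i=x_i'\beta+\epsilon_i$, where the pairs $(x_i,\epsilon_i)$ are i.i.d. and $x_i\in\mathbb R^p$ is independent of $\epsilon_i$. The predictors have mean zero, a positive definite covariance $\Sigma$, and finite moments of all orders. The errors have mean zero and variance $\sigma^2\in(0,\infty)$. Both $p$ and $\beta$ are fixed, and the support $S$ of $\beta$ has size $1\le s<p$.

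The candidates form one of two families.

* **Least squares.** They are the least squares fits on a fixed list of subsets, which includes $S$ and at least one proper superset of $S$. The rule takes an admissible subset of smallest size.
* **Lasso.** On $N$ observations, candidate $\lambda\in[0,\infty]$ minimizes $(2N)^{-1}\sum(y_i-x_i'b)^2+\lambda\|b\|_1$. The rule takes the largest admissible $\lambda$. We assume the irrepresentable condition [14], $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\operatorname{sgn}\beta_S\|_\infty<1$.

Ties for $\delta_{min}$ go to the first subset in the list, or to the largest $\lambda$. Other ambiguities are resolved in any measurable way. The sequence of partitions is independent of the data and otherwise arbitrary. In particular, the folds may be extended or redrawn as $n$ grows through the multiples of $K$.

### 2.2. Does the Rule Ever Stop Making Mistakes?

**Definition 1.** The rule is *strongly consistent* if, with probability one, $\hat S_n=S$ for all sufficiently large $n$.

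Define

$$q_m=\sup_{t\in\mathbb R}\mathbb P\big(t\le\epsilon_1^2+\dots+\epsilon_m^2\le t+1\big).$$

**Theorem 1.** *In the setting of Section 2.1, with $K\ge2$ fixed, the 1se rule is strongly consistent if and only if*

$$\sum_{m\ge1}q_m^{K-1}<\infty.\tag{2}$$

*If the series diverges, then with probability one $\hat S_n\supsetneq S$ for infinitely many $n$.*

**Corollary 1.** *In the same setting:*

1. *With $K=2$, the rule is never strongly consistent.*
2. *With $K=3$, it is not strongly consistent if $\mathbb E\epsilon^4<\infty$. It is strongly consistent if $\mathbb P(|\epsilon|>t)\sim ct^{-\alpha}$ with $c>0$ and $2<\alpha<4$. For Student errors with $\nu>2$ degrees of freedom, it is strongly consistent exactly when $\nu<4$.*
3. *With $K\ge4$, it is strongly consistent if and only if $|\epsilon|$ is not almost surely constant.*

**Remark 1.** Criterion (2) does not involve the design, the coefficients, the candidate family or the fold assignments. Heavy tails can help because they make near-ties between the fold errors rarer.

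**Remark 2.** The failure for $K\le3$ occurs even for least squares with normal data, where the theorem of [3] justifies the variance formula for every model containing $S$. It is therefore not caused by bias in that formula.

### 2.3. How Likely Is a Mistake?

To state the constant, we use the local form of the candidates, which for the Lasso goes back to Knight and Fu [15]; see also [6]. For $w\in\mathbb R^p$ and a positive definite matrix $H$, define $U_\delta(w,H)$ as follows.

* For least squares, $\delta$ is a listed set $M\supseteq S$, and $U_M$ minimizes $\frac12u'Hu-u'w$ over vectors supported on $M$. We call $M$ *correct* if $M=S$.
* For the Lasso, $\delta$ is a number $\tau\ge0$, and $U_\tau$ minimizes $\frac12u'Hu-u'w+\tau(u_S'\operatorname{sgn}\beta_S+\|u_{S^c}\|_1)$. We call $\tau$ *correct at* $(w,H)$ if $U_\tau$ vanishes outside $S$.

Now let $z=(z_1,\dots,z_K)$ and $\mathbf H=(H_1,\dots,H_K)$. A bar denotes the average over all folds, and the subscript $-k$ the average over folds other than $k$. With $u_k=U_\delta(z_{-k},H_{-k})$, put

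$$e_k(\delta)=u_k'H_ku_k-2u_k'z_k,\qquad D(\delta)=\sum_ke_k(\delta),\tag{3}$$

$$g(z,\mathbf H)=\min_{\delta\text{ correct at }(\bar z,\bar H)}D(\delta)-\min_\delta D(\delta).\tag{4}$$

Thus $g$ is the apparent gain from over-selecting. Let $G$ be its value when every $H_k=\Sigma$ and the $z_k$ are independent $N(0,\Sigma)$.

**Theorem 2.** *In the setting of Section 2.1, fix $K\ge2$. If $|\epsilon|$ is not almost surely constant and $\mathbb E|\epsilon|^{\max(4,K+1)}<\infty$, then*

$$\mathbb P(\hat S_n\ne S)\asymp n^{-(K-1)/2}.$$

*If the errors are normal, then $0<\mathbb EG^{K-1}<\infty$ and*

$$\mathbb P(\hat S_n\ne S)\sim\frac{\mathbb E\,G^{K-1}}{\Gamma\big(\frac{K+1}2\big)}\Big(\frac{K-1}{4n}\Big)^{(K-1)/2}.\tag{5}$$

### 2.4. Do More Folds Keep Helping?

Let $Y(w,H)$ be the value of $g/K$ when all $z_k=w$ and all $H_k=H$. It does not depend on $K$. Define

$$\kappa=\max_{w\ne0}\frac{Y(w,\Sigma)}{w'\Sigma^{-1}w},\qquad I(t)=\frac{t^2-1}2-\log t,$$

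$$L_{n,K}=\min_{0<t\le1}\Big\{\frac t\kappa\sqrt{\frac n2}+(K-1)I(t)\Big\}.\tag{6}$$

Lemma A1 and its proof show that $0<\kappa<\infty$.

**Theorem 3.** *In the setting of Section 2.1, let the errors and predictors be normal. For any sequence $K=K_n$ of divisors of $n$ with $2\le K_n\le n$,*

$$-\log\mathbb P(\hat S_n\ne S)\sim L_{n,K}.$$

**Remark 3.** With $a_n=\sqrt{n/8}/(\kappa(K-1))$, the minimum in (6) is attained at $t_n=\sqrt{1+a_n^2}-a_n$, and

$$L_{n,K}=(K-1)(\operatorname{arsinh}a_n+a_nt_n).$$

Hence $L_{n,K}\sim(K-1)\log(\sqrt n/K)$ when $K=o(\sqrt n)$. When $K/\sqrt n\to\infty$, we have $L_{n,K}\sim\sqrt{n/2}/\kappa$, the same exponent as for leave-one-out.

**Remark 4.** For least squares,
$$Y(w,\Sigma)=\max_{M\supseteq S}w_M'\Sigma_{MM}^{-1}w_M-w_S'\Sigma_{SS}^{-1}w_S\le w'\Sigma^{-1}w.$$
Equality holds when $w_S=0$ and $\Sigma^{-1}w$ is supported on a listed $M\supsetneq S$. Thus $\kappa=1$.

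For the Lasso with identity covariance, soft thresholding gives $Y=s\max_{j\notin S}w_j^2+\sum_{j\notin S}w_j^2$, so $\kappa=s+1$. Shrinking the true coefficients therefore divides the leave-one-out exponent by $s+1$.

### 2.5. An Illustrative Example

Take normal errors and two least squares candidates, $S$ and $S\cup\{j\}$. Orthogonalize predictor $j$ against $S$, and let $N_1,\dots,N_K$ be its independent standard normal limiting fold scores. Then

$$D(S)-D(S\cup\{j\})=\sum_k\big[N_k^2-(N_k-N_{-k})^2\big]=A-\frac{2K-1}{(K-1)^2}B,$$

where $A=K\bar N^2\sim\chi^2_1$ and $B=\sum_k(N_k-\bar N)^2\sim\chi^2_{K-1}$ are independent. The variable $G$ is the positive part of this difference. Polar coordinates give

$$K=2:\quad\mathbb EG=\frac2\pi\int_0^{\pi/3}(2\cos\phi-1)\,d\phi=\frac{2\sqrt3}\pi-\frac23,$$

$$K=3:\quad\mathbb EG^2=\frac{15}{16}\int_{\sqrt5/3}^1(9u^2-5)^2du=\frac{63-25\sqrt5}6 .$$

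Table 1 compares the resulting rates with the standard one for BIC.

**Table 1.** One irrelevant predictor and normal errors (constants rounded).

| Method | Asymptotic error probability | Strongly consistent? |
|---|---|---|
| 1se rule, $K=2$ | $0.246\,n^{-1/2}$ | no |
| BIC | $0.798\,(n\log n)^{-1/2}$ | yes |
| 1se rule, $K=3$ | $0.592\,n^{-1}$ | no |
| 1se rule, $K=4$ | of order $n^{-3/2}$ | yes |

At every large sample size the three-fold rule is less likely to err than BIC. Yet it errs infinitely often, and BIC does not.

## 3. Conclusions

For normal errors and fixed $K$, each additional fold improves the error probability of the 1se rule by a factor of order $\sqrt n$. Four is the smallest number of folds for which the mistakes eventually stop. With normal predictors as well, the gain in the exponent ends at order $\sqrt n$ folds.

These results are asymptotic. They concern fixed dimension, equal folds and the between-fold standard error used in [3]. Growing dimension, and the exact constant in (5) for non-normal errors, are not treated here.

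## Appendix A. Proofs of the Main Results

We condition on the partitions. Write $d=K-1$ and $\gamma=\sqrt{d/K}$. Let $|\cdot|$ be the Euclidean norm, $\|\cdot\|$ the operator norm, and $\Pi$ the centering projection on $\mathbb R^K$. Positive constants $c,C$ may change from line to line. Until Appendix A.5, $K$ is fixed. Put

$$Q_k=\sum_{i\in F_k}\epsilon_i^2,\quad z_k=\frac1{\sqrt m}\sum_{i\in F_k}x_i\epsilon_i,\quad H_k=\frac1m\sum_{i\in F_k}x_ix_i',\quad T=T_m=\Pi(Q_1,\dots,Q_K)'.$$

If $\hat\beta_{-k}(\delta)=\beta+u_k/\sqrt m$, then $CV_k(\delta)=Q_k+e_k(\delta)$, with $e_k$ given by formula (3). Hence (1) reads

$$\gamma\big(D(\delta)-D(\delta_{min})\big)\le|T+\Pi e(\delta_{min})|.\tag{A1}$$

For $\eta>0$, let

$$A_m=\Big\{\max_k\|H_k-\Sigma\|\le\eta,\ \ |z|\le\eta\sqrt m,\ \ \max_k|Q_k/m-\sigma^2|\le\eta\Big\}.$$

### Appendix A.1. Two Lemmas

**Lemma A1.** *For sufficiently small $\eta$, the following hold on the domain $\max_k\|H_k-\Sigma\|\le\eta$.*

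*(i) The function $g$ is continuous, positively homogeneous of degree two in $z$, and $0\le g\le C|z|^2$.*

*(ii) There is a measurable $v=v(z,\mathbf H)$ in the range of $\Pi$, with $|v|\le C|z|^2$, such that on $A_m$ we have $\hat S_n\supseteq S$ and*

$$\hat S_n\ne S\iff|T+v|<\gamma g.$$

*(iii) There are $z^\circ$ and $c,\rho>0$ such that $\gamma g-|v|\ge ct^2$ whenever $t>0$, $|z-tz^\circ|\le\rho t$ and $\max_k\|H_k-\Sigma\|\le\rho$.*

**Proof.** We work in a neighborhood of $\Sigma$ in which the eigenvalues of $H$ stay in a compact subset of $(0,\infty)$. For the Lasso we also require that $a=H_{S^cS}H_{SS}^{-1}\operatorname{sgn}\beta_S$ satisfy $\|a\|_\infty\le1-c$. The constants below remain valid as $\eta$ decreases.

(i) The map $U_\delta$ is continuous and positively homogeneous of degree one in $w$, or in $(\tau,w)$ for the Lasso. This settles least squares.

For the Lasso, the optimality condition is $HU_\tau=w-\tau\zeta$ with $\|\zeta\|_\infty=1$. Thus

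$$c\tau-C|w|\le|U_\tau|\le C(\tau+|w|).\tag{A2}$$

Put $\tilde w=w_{S^c}-H_{S^cS}H_{SS}^{-1}w_S$. Then $\tau$ is correct exactly when $|\tilde w_j+\tau a_j|\le\tau$ for all $j\notin S$, that is, when

$$\tau\ge\tau_*(w,H):=\max_{j\notin S}\max\Big\{\frac{\tilde w_j}{1-a_j},\frac{-\tilde w_j}{1+a_j}\Big\}.$$

The function $\tau_*$ is continuous, homogeneous, and at most $C|w|$. By (A2),
$$c\tau^2-C|z|^2\le D(\tau)\le C(\tau^2+|z|^2).$$
So both minima in (4) are attained, and only in an interval $[0,C_1|z|]$. Part (i) follows.

(ii) Let $\delta_0$ be the local minimizer of $D$ chosen by the tie rule, and put $v=\Pi e(\delta_0)$. Then $|v|\le C|z|^2$, and $v$ is homogeneous of degree two.

Call an actual candidate *far* if it is a subset not containing $S$, or a penalty $\lambda>\lambda_1$, where $\lambda_1$ is a small constant. Subsets that are not far are local candidates. For $\lambda\le\lambda_1$ and $\tau=\lambda\sqrt m$, (A2) gives on $A_m$

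$$|U_\tau|\le C(\lambda_1+\eta)\sqrt m<\sqrt m\min_{j\in S}|\beta_j|.$$

Near such a point, the rescaled Lasso objective and the local objective differ by a constant. By strict convexity, the $K$ training fits and the full fit equal the local ones, and they retain all of $S$.

A far candidate has $|u_k|\ge c\sqrt m$ for every $k$. This is clear if it omits part of $S$ or if its fit is zero. For a nonzero Lasso fit, the optimality condition again gives the lower bound in (A2), which suffices for small $\eta$. Thus far candidates have $D\ge cm$, with $c$ independent of small $\eta$.

On the other hand, $|D(\delta_0)|+|v|+|T|\le C\eta m$ and $C_1|z|\le\lambda_1\sqrt m$. For small $\eta$, therefore, $\delta_{min}=\delta_0$ and no far candidate is admissible. The rule then returns $S$ exactly when some correct candidate is admissible. Now (A1) proves (ii).

(iii) Choose $j\notin S$, belonging to a listed superset of $S$ in the least squares case. Let $\iota_j$ be the $j$-th unit vector and $z^\circ=(\Sigma\iota_j,\dots,\Sigma\iota_j)$. At $z=z^\circ$ and $H_k=\Sigma$,

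$$e_k(\delta)=(U_\delta-\iota_j)'\Sigma(U_\delta-\iota_j)-\Sigma_{jj}\quad\text{for every }k.$$

Hence $\Pi e(\delta)=0$ for all $\delta$. The superset, or $\tau=0$, gives $U_\delta=\iota_j$, whereas every correct candidate has $j$-th coordinate zero. So $g>0$ at this point. By continuity, uniform over bounded $\tau$, we have $\gamma g-|v|\ge c$ nearby. Homogeneity finishes the proof. ∎

Fix such an $\eta$, and let $E_m=\{\max_kQ_k-\min_kQ_k\le1\}$. On $E_m$ we have $|T|\le\sqrt K$. Note that $q_m$ is nonincreasing, with $q_0=1$.

**Lemma A2.**

*(i) Given the errors in any one fold, the conditional probability of $|T|\le r$ is at most $((4r+1)q_m)^d$.*

*(ii) $\mathbb P(E_m)\ge(q_{2m}/3)^d$.*

*(iii) If $K\in\{2,3\}$ and $h\ge1$, then $\mathbb P(E_m\cap E_{m+h})\le C(q_{\lfloor m/3\rfloor}q_{\lfloor h/12\rfloor})^d$, whatever the two partitions are.*

**Proof.** (i) Each of the other $d$ independent fold sums must lie within $2r$ of the given one.

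(ii) Let $\pi_j=\mathbb P(j\le Q_1<j+1)$. By Jensen's inequality,
$$\mathbb P(E_m)\ge\sum_j\pi_j^K\ge\Big(\sum_j\pi_j^2\Big)^d.$$
If $Q_1+Q_2\in[t,t+1]$, then $\lfloor Q_1\rfloor+\lfloor Q_2\rfloor$ takes one of three values. By Cauchy–Schwarz, each has probability at most $\sum\pi_j^2$. Hence $q_{2m}\le3\sum\pi_j^2$.

(iii) Primes refer to the later partition. Call its last $Kh$ observations *new* and the others *old*. Label its folds in decreasing order of their numbers of new observations, so that $F_1'$ has at least $h$.

Suppose $K=2$, or $K=3$ and $F_2'$ has at least $h/2$ new observations. Given the old observations, the argument of (i) bounds the probability of $E_{m+h}$ by $Cq_{\lfloor h/2\rfloor}^d$. Since $\mathbb P(E_m)\le Cq_m^d$, the claim follows.

In the remaining case, $F_2'$ and $F_3'$ each contain more than $m+h/2$ old observations. The number in $F_2'$ thus lies in $(m+h/2,\,2m-h/2)$, at distance more than $h/2$ from every multiple of $m$. So some old fold $F_k$ has at least $h/6$ elements inside $F_2'$ and at least $h/6$ outside it.

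Among the three cells $F_k\cap F_l'$, the largest therefore has size at least $m/3$, and the second largest at least $h/12$. Let $W_1,W_2$ be the sums of squared errors over these two cells. They enter $Q_2'-Q_3'$ with distinct coefficients from $\{0,1,-1\}$. Let $F_i,F_j$ be the other old folds, and reveal the errors in three stages.

1. Reveal everything except the two cells and the new observations in $F_1'$. The event $|Q_i-Q_j|\le1$ has probability at most $Cq_m$.
2. Reveal the two cells. The conditions $|Q_k-Q_j|\le1$ and $|Q_2'-Q_3'|\le1$ confine each of $W_1,W_2$ to a known interval of length at most 4. Their conditional probability is at most $Cq_{\lfloor m/3\rfloor}q_{\lfloor h/12\rfloor}$.
3. Reveal the rest. The event $|Q_1'-Q_2'|\le1$ has conditional probability at most $Cq_h$.

All these conditions hold on $E_m\cap E_{m+h}$. Multiplying the bounds proves (iii). ∎

### Appendix A.2. Proof of Theorem 1

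**Fold averages.** Fold averages of i.i.d. integrable variables $\xi_i$ converge almost surely to $\mathbb E\xi$, for any sequence of partitions. Indeed, Hoeffding's inequality and the Borel–Cantelli lemma handle $\xi_i1\{|\xi_i|\le b\}$. The remainder is at most $m^{-1}\sum_{i\le Km}|\xi_i|1\{|\xi_i|>b\}$, whose almost sure limit tends to zero as $b\to\infty$.

Consequently, almost surely, $H_k\to\Sigma$, $Q_k/m\to\sigma^2$, and $A_m$ holds for all large $m$.

**Convergent series.** By Lemma A1, a mistake on $A_m$ implies $|T|\le C|z|^2$. The $x_i$ are centered and independent of the errors. The Marcinkiewicz–Zygmund and Minkowski inequalities therefore give

$$\mathbb E\big(|z|^{2K}\mid\epsilon\big)\le C\big(\max_kQ_k/m\big)^K.$$

By Markov's inequality and Lemma A2(i),

$$\mathbb P(\hat S_n\ne S,\,A_m)\le C\,\mathbb E(1+|T|)^{-K}\le C\sum_{j\ge0}2^{-jK}\,\mathbb P(|T|\le2^{j+1})\le Cq_m^d.\tag{A3}$$

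Under (2), the Borel–Cantelli lemma gives strong consistency.

**Divergent series.** We first show that

$$\liminf_m|T_m|<\infty\quad\text{almost surely}.\tag{A4}$$

This is trivial if $|\epsilon|$ is constant. Otherwise $q_m\le Cm^{-1/2}$ (see Appendix A.3), so divergence forces $K\le3$.

Let $\Lambda_N=\sum_{m\le N}q_m^d$. By Lemma A2 and the monotonicity of $q_m$, for large $N$,

$$\sum_{m\le N}\mathbb P(E_m)\ge c\Lambda_N,\qquad\sum_{m,m'\le N}\mathbb P(E_m\cap E_{m'})\le C\Lambda_N^2 .$$

The Kochen–Stone lemma [16] states that, when the first sum diverges, $\mathbb P(E_m\text{ infinitely often})$ is at least the upper limit of its square divided by the second sum. So the event in (A4) has positive probability. Changing finitely many errors changes $T_m$ by a bounded amount, and Kolmogorov's zero–one law proves (A4).

Now fix an error sequence satisfying (A4), $Q_k/m\to\sigma^2$, and $\max_{i\le Km}\epsilon_i^2/m\to0$. Almost every sequence does. Choose $R$ and a subsequence along which $|T_m|\le R$. Choose $t$ with $ct^2>R$ in Lemma A1(iii).

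Given the errors, Lindeberg's theorem shows that $z$ converges in distribution to $K$ independent $N(0,\sigma^2\Sigma)$ vectors. By Fatou's lemma, the event that $\liminf|z-tz^\circ|\le\rho t/2$ along the subsequence has positive conditional probability. It is a tail event of the predictors, so that probability is one. Lemma A1 now gives $\hat S_n\supsetneq S$ infinitely often. ∎

### Appendix A.3. Proof of Corollary 1

**Lower bounds on $q_m$.** Markov's inequality gives $\mathbb P(Q_1\le2\sigma^2m)\ge1/2$, so $q_m\ge c/m$. If $\mathbb E\epsilon^4<\infty$, Chebyshev's inequality gives $q_m\ge cm^{-1/2}$.

For Student errors with $\nu=4$, truncate each $\epsilon_i^2$ at a large multiple of $\sqrt m$. With probability at least $3/4$ nothing changes, and each truncated term has variance $O(\log m)$. Thus $q_m\ge c(m\log m)^{-1/2}$ for large $m$, and $\sum q_m^2=\infty$.

**Upper bounds on $q_m$.** Let $f$ be the characteristic function of $\epsilon^2$. Esseen's inequality [17, Chapter 1] states that $q_m\le C_b\int_{-b}^b|f(t)|^mdt$ for every $b>0$. With $\Delta=\epsilon_1^2-\epsilon_2^2$,

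$$1-|f(t)|^2=\mathbb E(1-\cos t\Delta).$$

If $|\epsilon|$ is nonconstant, this is at least $ct^2$ near zero. Hence $q_m\le Cm^{-1/2}$.

Under the tail condition, $\mathbb P(|\Delta|>u)\sim2cu^{-\alpha/2}$. Restricting the expectation to $1<|t\Delta|\le2$ bounds it below by a multiple of $|t|^{\alpha/2}$ near zero. Hence $q_m\le Cm^{-2/\alpha}$.

Substituting these bounds in (2) proves the corollary. ∎

### Appendix A.4. Proof of Theorem 2

**Upper bound.** For i.i.d. variables with a finite moment of order $r\ge1$, a fixed deviation of the mean of $m$ terms has probability $o(m^{1-r})$ [18]. Taking $r=(K+1)/2$ gives $\mathbb P(A_m^c)=o(m^{-d/2})$. Since $q_m\asymp m^{-1/2}$, (A3) gives the upper bound.

**Lower bound.** Let $B_m$ be the event that every fold satisfies $|Q_k/m-\sigma^2|\le\eta_m$ and $\max_{i\in F_k}\epsilon_i^2\le\eta_mm$. Here $\eta_m\to0$ slowly enough that $\mathbb P(B_m)\to1$.

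Conditioning on a fold that violates these requirements, Lemma A2(i) gives $\mathbb P(E_m\setminus B_m)=o(m^{-d/2})$. By Lemma A2(ii), $\mathbb P(E_m\cap B_m)\ge cm^{-d/2}$.

Choose $t$ with $ct^2>\sqrt K$ in Lemma A1(iii). Lindeberg's theorem applies along every sequence of error vectors in $B_m$. So, uniformly on $B_m$ and for large $m$, the event $A_m$ and the conditions of Lemma A1(iii) hold together with conditional probability bounded away from zero. On $E_m$ they force a mistake.

**The constant.** Suppose the errors are normal. When the $H_k$ are invertible,

$$Q_k=R_k+z_k'H_k^{-1}z_k,$$

where $R_k$ is the residual sum of squares from regressing the errors on all predictors within fold $k$. Given $(z,\mathbf H)$, the $R_k$ are independent $\sigma^2\chi^2_{m-p}$ variables. By Lemma A1, a mistake on $A_m$ occurs exactly when $\Pi R$ lies in a ball of radius $\gamma g$. The center of this ball depends only on $(z,\mathbf H)$ and has norm at most $C|z|^2$.

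Let $\varphi_m$ be the density of $(\chi^2_m-m)/\sqrt{2m}$. By the local limit theorem, it converges to the standard normal density $\varphi$, uniformly and in $L^1$. On the $d$-dimensional range of $\Pi$, the density of $\Pi R/(\sigma^2\sqrt{2(m-p)})$ is

$$t\mapsto\sqrt K\int\prod_k\varphi_{m-p}(t_k+b)\,db.$$

Replacing the factors by $\varphi$ one at a time shows that it converges uniformly to the standard normal density on that space.

The conditional probability of the ball is therefore at most $Cm^{-d/2}|z|^{2d}$. Uniformly for bounded $z$, it equals

$$(1+o(1))\,\frac{\pi^{d/2}(\gamma g)^d}{\Gamma(d/2+1)}\,(4\pi\sigma^4m)^{-d/2}.$$

Now $g$ converges in distribution to $\sigma^2G$, all moments of $|z|$ are bounded, and $\mathbb P(A_m^c)=o(m^{-d/2})$. Taking expectations and using $\gamma^2/m=d/n$ gives (5). Parts (i) and (iii) of Lemma A1 give $0<\mathbb EG^d<\infty$. ∎

### Appendix A.5. Proof of Theorem 3

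Rescale so that $\sigma=1$, and write $L=L_{n,K}$. Theorem 2 covers constant $K$. Passing to subsequences, we may assume that $K\to\infty$ and that either $K/\sqrt n\to\infty$ or $K=O(\sqrt n)$. Constants no longer depend on $K$. By Remark 3, $c\min(K,\sqrt n)\le L\le C\sqrt n$.

**Step 1: a good event.** Put

$$w_k=n^{-1/2}\sum_{i\in F_k}x_i\epsilon_i,\qquad J_k=n^{-1}\sum_{i\in F_k}x_ix_i'.$$

Let $w,J,Q$ be the sums of $w_k,J_k,Q_k$ over the folds. Given the errors, the $w_k$ are independent $N(0,Q_k\Sigma/n)$.

For independent standard normal $N_i$ and weights $b_i\ge0$, Lemma 1 of [19] implies
$$\mathbb P\Big(\sum b_iN_i^2>2\sum b_i+3y\max b_i\Big)\le e^{-y}.$$
Together with Bernstein's inequality, this shows that for large $n$, with probability at least $1-e^{-2L}$,

$$\|J-\Sigma\|+|Q/n-1|\le n^{-1/8},\qquad\max_k\big(\|J_k\|+Q_k/n\big)\le C(K^{-1}+n^{-1/2}),$$

$$|w|^2\le CL,\qquad\sum_k|w_k|^2\le C\big(1+(K^{-1}+n^{-1/2})L\big)=o(L).$$

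Here we take $y=3L+\log n$ for the maximum and $y=3L$ for the last two bounds. All $o(\cdot)$ terms in Step 2 are uniform over this event and over the candidates.

**Step 2: reduction.** Now write the full and training fits as $\beta+u/\sqrt n$ and $\beta+u_k/\sqrt n$, so that $e_k=u_k'J_ku_k-2u_k'w_k$. Put $\tau=\lambda\sqrt n$ for the Lasso and $\tau=0$ for least squares.

All Lasso fits vanish once $\lambda$ exceeds a constant, so it suffices to consider bounded $\lambda$. Then $\tau\le C(|u|+|w|)$. This follows from the optimality condition if the full fit is nonzero, and from $|u|=\sqrt n|\beta|$ otherwise.

For the Lasso, $u_k$ minimizes
$$\tfrac12b'(J-J_k)b-b'(w-w_k)+(1-1/K)\tau\|\sqrt n\beta+b\|_1.$$
At $b=u$, this objective has a subgradient $w_k-J_ku-\tau\zeta/K$ with $\|\zeta\|_\infty\le1$. The same holds for least squares within the relevant affine subspace. Strong convexity gives $|u_k-u|\le Cr_k$, where

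$$r_k=\|J_k\||u|+|w_k|+\tau/K.$$

Since $\sum\|J_k\|^2\le\max\|J_k\|\operatorname{tr}J=o(1)$, we have $\sum r_k^2=o(|u|^2+L)$. Also $e_k=u'J_ku-2u'w_k+O(r_k^2)$, and hence $|e_k|\le C(|u|r_k+r_k^2)$. Therefore

$$D(\delta)=u'Ju-2u'w+o(|u|^2+L),\qquad|e(\delta)|=o(|u|^2+L).\tag{A5}$$

Let $\mathcal C$ be $\{S\}$ for least squares and $\{\tau\ge\tau_*(w,J)\}$ for the Lasso. The candidate $S$, or $\tau_*$, has $|u|^2\le CL$. By (A5), so do all minimizers of $D$, overall or within $\mathcal C$. In particular, $|e(\delta_{min})|=o(L)$.

Moreover $|T|^2\le Q\max Q_k=o(n^2)$, so every admissible candidate has $|u|^2=o(n)$. Any such fit has the signs of $\beta$ on $S$, and therefore $u=U_\delta(w,J)$. The rule thus returns $S$ exactly when some member of $\mathcal C$ is admissible.

The minimizers defining $Y(w,J)$ also have $|u|^2\le CL$, by the proof of Lemma A1(i). So (A5) gives

$$\min_{\mathcal C}D-\min D=Y(w,J)+o(L)=Y+o(L),\qquad Y:=Y\big(w\sqrt{n/Q},\Sigma\big).$$

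The second equality uses continuity and homogeneity. The vector $w\sqrt{n/Q}$ is $N(0,\Sigma)$ and independent of the errors, so $Y$ is independent of $T$. By (A1) and $\gamma\to1$, for each $\theta\in(0,1)$ and large $n$,

$$\mathbb P(|T|<Y-\theta L)-e^{-2L}\le\mathbb P(\hat S_n\ne S)\le\mathbb P(|T|<Y+\theta L)+e^{-2L}.\tag{A6}$$

By homogeneity, $Y$ is a $\chi^2_p$ variable times a continuous function of an independent uniform direction, and this function has maximum $\kappa$. Hence

$$\log\mathbb P(Y>y)=-\frac y{2\kappa}+o(L)\quad\text{uniformly for }0\le y\le CL.\tag{A7}$$

It remains to study $T$. With $V_k=(Q_k-m)/\sqrt{2m}$,

$$\frac{|T|^2}{2n}=\frac1K\sum_k(V_k-\bar V)^2=\frac1K\sum_kV_k^2-\bar V^2.$$

**Step 3: $K/\sqrt n\to\infty$.** Here $L\sim\sqrt{2n}/(2\kappa)=o(K)$. We have $\mathbb EV_k^2=1$ and $\mathbb EV_k^4\le15$. The exponential lower-tail bound for sums of nonnegative variables, with Bernstein's inequality for $\bar V$, gives

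$$\mathbb P\big(|T|\le(1-\theta)\sqrt{2n}\big)\le Ce^{-c_\theta K}.$$

Markov's inequality gives $\mathbb P(|T|\le(1+\theta)\sqrt{2n})\ge c_\theta$. Combine these bounds with (A6) and (A7), and let $\theta\downarrow0$.

**Step 4: $K=O(\sqrt n)$.** Here $m\to\infty$, $K=O(L)$, and $t_n$ stays bounded away from 1. For $t\in(0,1)$, put $\mu=t^{-2}-1$ and $\psi(b)=\mathbb Ee^{-\mu(V_1-b)^2/2}$.

For a standard normal variable, the corresponding function is at most $t$, with equality at $b=0$. The two functions differ by at most

$$\min\big\{\|\varphi_m-\varphi\|_1,\ \|\varphi_m-\varphi\|_\infty\sqrt{2\pi/\mu}\big\}=o(t),$$

uniformly in $b$ and $t$. Gaussian integration and $\int\psi=\sqrt{2\pi/\mu}$ give

$$\mathbb Ee^{-\mu\sum(V_k-\bar V)^2/2}=\sqrt{\frac{\mu K}{2\pi}}\int\psi(b)^Kdb\le\sqrt K\big((1+o(1))t\big)^d.$$

Markov's inequality yields, uniformly in $0<t\le1$,

$$\mathbb P\big(|T|\le t\sqrt{2n}\big)\le\exp\{-dI(t)+o(L)\}.\tag{A8}$$

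For the upper bound, write

$$\mathbb P(|T|<Y+\theta L)\le\mathbb P(Y>4\kappa L)+\sum_{0\le j\le4\kappa L}\mathbb P(Y\ge j)\,\mathbb P(|T|\le j+1+\theta L).$$

Apply (A7), and (A8) with $t=\min\{1,(j+1+\theta L)/\sqrt{2n}\}$. By (6), each term, and hence the whole right side, is at most $\exp\{-L+C\theta L+o(L)\}$.

For the lower bound, take $t=t_n$ and tilt the law of each $V_k$ by $e^{-\mu V_k^2/2}/\psi(0)$. The tilted density of $V_k/t$ is

$$x\mapsto t\,\varphi_m(tx)\,e^{-(1-t^2)x^2/2}/\psi(0).$$

It converges to $\varphi$ and is dominated by $Ce^{-cx^2}$. By Chebyshev's inequality, the event $B=\{|K^{-1}\sum V_k^2/t^2-1|\le\theta\}$ has tilted probability tending to one. Undoing the tilt,

$$\mathbb P(B)\ge(1-o(1))\,\psi(0)^Ke^{(1-\theta)K(1-t^2)/2}\ge\exp\{-dI(t)-C\theta L-o(L)\},$$

where we used $I(t)\le L/d$. On $B$ we have $|T|\le(1+\theta)t\sqrt{2n}$, and $t\sqrt{2n}\le2\kappa L$ by (6). Independence and (A7) therefore give

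$$\mathbb P(|T|<Y-\theta L)\ge\exp\{-L-C\theta L-o(L)\}.$$

Insert both bounds in (A6) and let $\theta\downarrow0$. ∎

## References

1. Breiman, L.; Friedman, J.H.; Olshen, R.A.; Stone, C.J. *Classification and Regression Trees*; Wadsworth: Belmont, CA, USA, 1984.
2. Hastie, T.; Tibshirani, R.; Friedman, J. *The Elements of Statistical Learning*, 2nd ed.; Springer: New York, NY, USA, 2009.
3. Chen, Y.; Yang, Y. The one standard error rule for model selection: Does it work? *Stats* **2021**, *4*, 868–892.
4. Shao, J. Linear model selection by cross-validation. *J. Am. Stat. Assoc.* **1993**, *88*, 486–494.
5. Zhang, P. Model selection via multifold cross validation. *Ann. Stat.* **1993**, *21*, 299–313.
6. Choudhury, M.; Das, D. Asymptotic theory of K-fold cross-validation in Lasso and the validity of bootstrap. arXiv:2507.12457.
7. Lei, J. Cross-validation with confidence. *J. Am. Stat. Assoc.* **2020**, *115*, 1978–1997.
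8. Bayle, P.; Bayle, A.; Janson, L.; Mackey, L. Cross-validation confidence intervals for test error. *Adv. Neural Inf. Process. Syst.* **2020**, *33*.
9. Du, H.; Liu, Z.; Li, X.; Guo, B. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.
10. Hannan, E.J.; Quinn, B.G. The determination of the order of an autoregression. *J. R. Stat. Soc. Ser. B* **1979**, *41*, 190–195.
11. Rao, C.R.; Wu, Y. A strongly consistent procedure for model selection in a regression problem. *Biometrika* **1989**, *76*, 369–374.
12. Pólya, G. Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Math. Ann.* **1921**, *84*, 149–160.
13. Chung, K.L.; Fuchs, W.H.J. On the distribution of values of sums of random variables. *Mem. Am. Math. Soc.* **1951**, *6*.
14. Zhao, P.; Yu, B. On model selection consistency of Lasso. *J. Mach. Learn. Res.* **2006**, *7*, 2541–2563.
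15. Knight, K.; Fu, W. Asymptotics for lasso-type estimators. *Ann. Stat.* **2000**, *28*, 1356–1378.
16. Kochen, S.; Stone, C. A note on the Borel–Cantelli lemma. *Ill. J. Math.* **1964**, *8*, 248–251.
17. Petrov, V.V. *Limit Theorems of Probability Theory*; Oxford University Press: Oxford, UK, 1995.
18. Baum, L.E.; Katz, M. Convergence rates in the law of large numbers. *Trans. Am. Math. Soc.* **1965**, *120*, 108–123.
19. Laurent, B.; Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Stat.* **2000**, *28*, 1302–1338.
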